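\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,fullpage,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\A}{\mathcal A}
\newcommand{\X}{\mathcal X}
\newcommand{\Ind}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Vc}{V^{\mathrm{con}}}
\newcommand{\Vp}{V^{\mathrm{pool}}}

\title{The Efficiency Bound for Post-Contextual-Bandit Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
After a contextual bandit experiment, stabilized estimators such as CADR \citep{bibaut} are asymptotically normal whether or not the logging policies converge. Their variance can exceed the semiparametric bound of the average logging policy by an arbitrary factor. We show that no estimator with this robustness avoids the loss, and we determine what is attainable instead. The reason is that a procedure that is asymptotically exact under all adaptive designs must stay exact under time trends in the outcomes, even though the model contains none. This gives a larger efficiency bound, which the reported standard error obeys on the realized policies with probability tending to one. For batched schedules, we characterize all attainable precisions by a convex program, attain them with scalar weights, and conclude that CADR is admissible. The only case left out is a two-arm contrast without contexts. There the bound fails, and we give an optimal estimator that is exactly normal under Gaussian noise, whatever the agent. A finite-sample bound gives the sharp trade-off between interval width and the error of the normal approximation.
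\end{abstract}

\section{Introduction}

There are two established routes to a Wald interval for a policy value after an adaptive experiment. One assumes that the design settles down, in which case classical estimators can be efficient \citep{shen}. The other reweights the data so that normality holds whatever the agent does. The Contextual Adaptive Doubly Robust (CADR) estimator of \citet{bibaut} opened this second route for contextual bandits. It multiplies each doubly robust score by one number, the inverse of its conditional standard deviation.

This can look very wasteful. Take two equally likely contexts, and suppose we want the value of treating everyone. In the first half of the study, the agent treats context 1 with probability $1-\epsilon$ and context 2 with probability $\epsilon$. In the second half, it does the opposite. We call this the \emph{crossover} schedule. Each context is treated half of the time, but each single round has poor overlap. If outcomes have the same law in both contexts, the variance of CADR is $1/\{4\epsilon(1-\epsilon)\}$ times that of the stratified sample mean. For $\epsilon=0.01$, the factor is about 25. One would hope for a cleverer estimator that is normal under every design and efficient on designs as harmless as this one.

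We prove that there is no such estimator: on the crossover schedule, CADR is optimal. This is an instance of an efficiency theory that covers every estimator whose studentized error is normal under all designs, including nonlinear and randomized ones.

\subsection{Problem Statement and Notation}

\paragraph{The data.} Contexts lie in a standard Borel space $\X$, actions in $\A=\{1,\dots,K\}$ with $K\ge2$, and outcomes in $[-1,1]$. An \emph{environment} is a pair $Q=(Q_X,Q_Y)$. Write $O(t)=(X(t),A(t),Y(t))$ and $\bar O(t)=(O(1),\dots,O(t))$. An \emph{agent} is a measurable rule that computes a policy $g_t$ from $\bar O(t-1)$, for $t=1,\dots,T$. Round $t$ then draws $X(t)\sim Q_X$, $A(t)\sim g_t(\cdot\mid X(t))$ and $Y(t)\sim Q_Y(\cdot\mid A(t),X(t))$.

The \emph{log} consists of the observations and the functions $g_1,\dots,g_T$. A \emph{statistic} is a function of the log and of independent random numbers, measurable under each agent. Thus, as with CADR, the analyst sees the policies that were played, but not those that other histories would have produced.

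Fix an environment $Q_0$. A \emph{design} is a sequence of agents, one for each $T$. It is \emph{tame} if all its policies belong to one class $\mathcal G$ that is uniformly bounded away from zero and has finite $L_1(Q_{0,X})$ bracketing numbers at every radius. The policies need not converge in any sense.

\paragraph{The target parameter and its canonical gradient.} For a fixed bounded $g^*$, the target is
\[
\Psi(Q)=\int\sum_a g^*(a\mid x)\bar Q(a,x)\,Q_X(dx),\qquad \bar Q(a,x)=\int y\,Q_Y(dy\mid a,x).
\]
Let $\Psi_0=\Psi(Q_0)$ and
\[
r(x,a,y)=g^*(a\mid x)\{y-\bar Q_0(a,x)\},\qquad D_X(x)=\sum_a g^*(a\mid x)\bar Q_0(a,x)-\Psi_0 .
\]
Under a logging policy $g$, the canonical gradient is $r/g+D_X$. With the inner product
\[
\ip{f}{f'}=\int\sum_a\int ff'\,Q_{0,Y}(dy\mid a,x)\,Q_{0,X}(dx),
\]
its variance is $\sigma^2(g)=v_X+v(g)$, where $v_X=Q_{0,X}D_X^2$ and $v(g)=\ip{r}{r/g}$.

\paragraph{The class of estimators.} An \emph{outcome direction} is a bounded function $\eta_Y(x,a,y)$ with conditional mean zero given $(x,a)$ under $Q_0$. A \emph{direction} is a pair $\eta=(\eta_X,\eta_Y)$, where $\eta_X(x)$ is bounded and has mean zero. The environment $Q_{T,\eta}$ has densities $1+\eta_X/\sqrt T$ and $1+\eta_Y/\sqrt T$ with respect to $Q_{0,X}$ and $Q_{0,Y}$. Then
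\[
\Psi(Q_{T,\eta})=\Psi_0+T^{-1/2}\dot\Psi(\eta)+O(T^{-1}),\qquad \dot\Psi(\eta)=Q_{0,X}(D_X\eta_X)+\ip{r}{\eta_Y}.
\]

\begin{definition}\label{def:un}
An estimator $\widehat\Psi_T$ with standard error $\widehat s_T\in(0,\infty)$ is \emph{universally normal} at $Q_0$ if, for every tame design and every direction $\eta$,
\[
\{\widehat\Psi_T-\Psi(Q_{T,\eta})\}/\widehat s_T\xrightarrow{d}\mathcal N(0,1)\quad\text{under }Q_{T,\eta}.
\]
\end{definition}

The local alternatives play the same role as in \citet{hajek}: they exclude superefficiency. The standard error may remain random in the limit. We write
\[
Z_T=(\widehat\Psi_T-\Psi_0)/\widehat s_T,\qquad B_T=1/(\sqrt T\,\widehat s_T),
\]
and call $B_T$ the \emph{precision}. Unless we say otherwise, probabilities refer to $Q_0$. We write $\Phi$ for the standard normal distribution function.

\paragraph{Blocks and schedules.} A partition $0=u_0<\dots<u_m=1$ splits the rounds into blocks $I_j=\{t:u_{j-1}T<t\le u_jT\}$ of relative length $\lambda_j=u_j-u_{j-1}$. Let $\bar g_j$ be the average of the realized policies in $I_j$. A \emph{schedule} $\gamma=(\gamma^1,\dots,\gamma^m)$ is the non-adaptive design that plays a fixed policy $\gamma^j$, bounded away from zero, throughout $I_j$.

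\subsection{Related Literature and Challenges for an Efficiency Theory}

\paragraph{Stabilized estimators.} Stabilization is due to \citet{luedtke}. It was brought to bandits by \citet{hadad} and to contextual bandits by \citet{bibaut} and \citet{zhan}. \citet{leiner} extend it to general smooth functionals. \citet{zhan} also propose context-dependent weights, for which their normality proof needs the design to stabilize. These works give sufficient conditions for normality. \citet{review} argue that the reweighting loses information, and \citet{shen} suggest that CADR is inefficient. To our knowledge, it was not known whether the loss is necessary.

\paragraph{Efficiency bounds.} For several fixed logging policies, the semiparametric bound is the \emph{pooled} variance $\Vp=v_X+v(\bar g)$ of their average $\bar g$ \citep{kallus}; see \citet{agarwal} for pooled and inverse-variance weighting. \citet{armstrong} and \citet{lisl} give bounds for adaptive designs, the latter in terms of the expected average propensity. \citet{shen} prove a convolution theorem under a stability condition, and \citet{hirano} derive limit experiments for batched designs. Among lower bounds that exploit adaptivity, \citet{khamaru} treat estimation error in linear regression. \citet{chen} show that inference \emph{conditional} on an unrestricted design can use only the last batch. We ask only for unconditional validity.

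\paragraph{Challenges.} Two things prevent a classical argument. The information and the standard error are both random, and the experiment need not be locally asymptotically mixed normal. Moreover, no argument about a single design can beat the pooled bound on the crossover schedule, where that bound is attained. We have to use validity under designs that were \emph{not} run.

Our starting point is the conditional error principle of adaptive clinical trials \citep{muller}, which is necessary when redesign is unrestricted \citep{jennison}. Lemma~\ref{lem:switch} below is a form of that observation. What is new is its interaction with the nuisance parameter, which forces robustness to time trends. Trends are the usual objection to non-concurrent controls in platform trials \citep{bofill}. We find that exactness under adaptivity excludes such data even when there is no trend.

\subsection{Contributions}

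We prove that exactness under all designs implies exactness under drift (Theorem~\ref{thm:drift}), and deduce an efficiency bound on the realized policies (Theorem~\ref{thm:bound}). We then show that, on schedules, every universally normal estimator is a scalar-weighted doubly robust estimator plus noise, and we characterize the attainable precisions (Theorem~\ref{thm:char}). It follows that the bound is sharp and that CADR is admissible. We also obtain exact minimax weights. Finally, we solve the exceptional two-arm problem (Theorem~\ref{thm:two}) and give a finite-sample version that allows vanishing exploration (Theorem~\ref{thm:finite}). All proofs are in the supplement.

\section{Derivation of the Efficiency Bound}

\subsection{Exactness implies robustness to drift}

\begin{assumption}[Noisy outcomes]\label{as:noise}
$\ip rr>0$.
\end{assumption}

\begin{assumption}[Not a context-free two-arm contrast]\label{as:ctx}
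At least one of the following holds: (i) $K\ge3$; (ii) $r$ vanishes almost everywhere for one of the actions; (iii) for some $S\subset\X$, both $\ip{r}{r\Ind_S}$ and $\ip{r}{r\Ind_{S^c}}$ are positive.
\end{assumption}

Assumption~\ref{as:ctx} fails only if there are two actions, both matter to the target, and all the relevant noise sits at a single context.

A \emph{drift} $\bm\eta=(\eta_X,\eta_Y^1,\dots,\eta_Y^m)$ is the time-varying environment that equals $Q_{T,(\eta_X,\eta_Y^j)}$ during block $j$. It is \emph{balanced} if $\ip r{\eta_Y^j}$ is the same for all $j$. The policy value is then constant over time to first order, and $\dot\Psi(\bm\eta)$ is well defined. Drifts lie outside the model, so nothing is assumed about them.

\begin{theorem}\label{thm:drift}
Suppose that Assumptions~\ref{as:noise} and~\ref{as:ctx} hold, and fix $\theta\in\mathbb R$. Let $\phi_T\in[0,1]$ be statistics such that $E_\eta\phi_T\to\alpha$ for every tame design and every direction with $\dot\Psi(\eta)=\theta$. Then $E_{\bm\eta}\phi_T\to\alpha$ for every tame design and every balanced drift with $\dot\Psi(\bm\eta)=\theta$.
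\end{theorem}

The idea is as follows. At any interim time, the conditional rejection probability cannot depend on how the agent continues, since otherwise an agent could choose the continuation that rejects more often. One continuation nearly stops playing some context--action pairs. So the conditional rejection probability cannot depend on their future outcomes either, as long as the policy value is unchanged. Assumption~\ref{as:ctx} ensures that such changes generate all balanced ones.

\subsection{The concurrent variance bound}

Define the \emph{concurrent variance}
\begin{equation}\label{eq:vcon}
\Vc(\gamma^1,\dots,\gamma^m)=v_X+\Big(\sum_{j=1}^m\frac{\lambda_j}{v(\gamma^j)}\Big)^{-1}.
\end{equation}

\begin{theorem}\label{thm:bound}
Suppose that Assumptions~\ref{as:noise} and~\ref{as:ctx} hold, and let $(\widehat\Psi_T,\widehat s_T)$ be universally normal at $Q_0$. For every tame design, every partition and every $\delta>0$,
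\[
\Pr\big[\,T\widehat s_T^{\,2}\ge(1-\delta)\,\Vc(\bar g_1,\dots,\bar g_m)\,\big]\to1 .
\]
\end{theorem}

The design may be fully sequential and unstable. The partition is ours to choose.

\begin{remark}
By Cauchy--Schwarz, $1/v(g)=\min\{\ip{gf}{f}:\ip rf=1\}$, with unique minimizer $r/\{g\,v(g)\}$. Hence $\Vc(\gamma)\ge\Vp$ for $\bar g=\sum_j\lambda_j\gamma^j$. Equality holds exactly when the $\gamma^j$ are constant multiples of one another, almost everywhere on $\{r\neq0\}$. On the crossover schedule, with the same outcome mean and variance $\omega^2$ in both contexts, $\Vp=2\omega^2$ and $\Vc=\omega^2/\{2\epsilon(1-\epsilon)\}$. The latter is the variance of CADR.
\end{remark}

\begin{remark}
For a schedule, the proof needs normality only under agents that make at most one data-dependent choice, between two predetermined continuations. For $m=1$, it needs normality only under the design at hand, and does not need Assumption~\ref{as:ctx}. So even with a known, unstable design, the pooled variance at the \emph{realized} average policy is a lower bound.
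\end{remark}

The bound is not peculiar to Wald intervals.

\begin{corollary}[Power of exact tests]\label{cor:test}
Suppose that Assumptions~\ref{as:noise} and~\ref{as:ctx} hold. Let a test have limiting rejection probability $\alpha\in(0,1)$ under every tame design and every direction with $\dot\Psi(\eta)=0$. Under a schedule $\gamma$, its limiting power against any direction $\eta$ is at most $\Phi\big(|\dot\Psi(\eta)|/\sqrt{\Vc(\gamma)}-\Phi^{-1}(1-\alpha)\big)$.
\end{corollary}

\section{Construction and Characterization of the Optimal Estimators}

\subsection{Construction of the estimator}

Algorithm~\ref{alg} extends CADR in two ways. The residual term and the plug-in term receive separate scalar weights with equal totals. The weights may also spend the unit variance budget unevenly, as in \citet{fisher} and \citet{hadad}, and independent noise fills any unspent part. Throughout, estimators are defined arbitrarily on events of vanishing probability where a denominator is zero.

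\begin{algorithm}[h]
\caption{The two-weight doubly robust estimator}\label{alg}
\begin{algorithmic}
\STATE Set $n=\lceil T^{1/4}\rceil$. From rounds $1,\dots,2n$, compute $\widehat{\bar Q}$, $\widehat v_X$ and $\widehat v(\cdot)$ as in Lemma~\ref{lem:pilot}
\STATE Set $\widehat q(x)=\sum_a g^*(a\mid x)\widehat{\bar Q}(a,x)$
\FOR{$t=2n+1,\dots,T$}
\STATE Choose real numbers $h_t,\ell_t$ using only $\bar O(t-1)$ and $g_1,\dots,g_t$
\STATE Set $W_t=h_t\,(g^*/g_t)(A(t)\mid X(t))\,\{Y(t)-\widehat{\bar Q}(A(t),X(t))\}+\ell_t\,\widehat q(X(t))$
\ENDFOR
\STATE Set $\widehat e_T=T^{-1}\sum_t\{h_t^2\,\widehat v(g_t)+\ell_t^2\,\widehat v_X\}$, and draw $\xi\sim\mathcal N(0,1)$
\STATE Choose a normalizer $N_T>0$, by default $\sum_th_t$
\STATE Return $\widehat\Psi_T=\{\sum_tW_t+\sqrt{T(1-\widehat e_T)_+}\,\xi\}/N_T$ and $\widehat s_T=\sqrt T/N_T$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:clt}
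Suppose that, under every tame design, $\max_t(|h_t|+|\ell_t|)=O_P(1)$, $\widehat e_T\le1+o_P(1)$, and both $\sum_th_t$ and $\sum_t\ell_t$ equal $N_T+o_P(\sqrt T)$. Then Algorithm~\ref{alg} is universally normal at $Q_0$, with $B_T=N_T/T$.
\end{theorem}

This theorem follows the usual martingale argument. Let $\widehat\sigma_t^2=\widehat v_X+\widehat v(g_t)$. The choice $h_t=\ell_t=\widehat\sigma_t^{-1}$ has a negligible noise term and gives CADR with a consistent outcome model, which is what we mean by CADR from now on. Under Assumption~\ref{as:noise}, it is universally normal, and $B_T\to\sum_j\lambda_j/\sigma(\gamma^j)$ in probability on a schedule $\gamma$.

\subsection{Optimality guarantees}

We next show that nothing outside this family does better. Fix a partition and a finite set $\mathcal S$ of schedules. A \emph{weight plan} assigns numbers $h_j,\ell_j$ to each $\gamma\in\mathcal S$ and each block $j$, depending only on $\gamma^1,\dots,\gamma^j$. Writing
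\[
H_k=\sum_{j\le k}\lambda_jh_j,\qquad L_k=\sum_{j\le k}\lambda_j\ell_j,\qquad e_k=\sum_{j\le k}\lambda_j\{h_j^2v(\gamma^j)+\ell_j^2v_X\},
\]
we require for each $\gamma$ that
\begin{equation}\label{eq:plan}
H_m=L_m\ge0,\quad e_m\le1,\qquad\text{and}\qquad H_k\ge0,\quad e_k+\frac{v_X(H_k-L_k)^2}{1-u_k}\le1\quad\text{for }k<m.
\end{equation}
These constraints are convex. The last one reserves enough variance to equalize the two totals if exploration collapses after block $k$.

\begin{theorem}\label{thm:char}
Suppose that Assumptions~\ref{as:noise} and~\ref{as:ctx} hold.
\begin{enumerate}
\item[(a)] Let an estimator be universally normal at $Q_0$. Every subsequence of horizons has a further subsequence and a weight plan such that, under each $\gamma\in\mathcal S$,
\[
Z_T=\frac1{\sqrt T}\sum_{j=1}^m\sum_{t\in I_j}\Big(h_j\frac r{\gamma^j}+\ell_jD_X\Big)(O(t))+R_T,\qquad (R_T,B_T)\xrightarrow{d}(R,B),
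\]
where $ER^2=1-e_m$ and $EB=H_m$. In the limit, $R$ is uncorrelated with $T^{-1/2}\sum_{t\in I_j}f(O(t))$ for each $j$, whenever $f$ is an outcome direction or $f=D_X$.
\item[(b)] Let $\beta:\mathcal S\to(0,\infty)$. There is an estimator that is universally normal at $Q_0$ and has $B_T\ge\beta(\gamma)-o_P(1)$ under each $\gamma\in\mathcal S$ if and only if some weight plan has $H_m\ge\beta$ on $\mathcal S$. In that case, an instance of Algorithm~\ref{alg} does this and is universally normal at every environment.
\end{enumerate}
\end{theorem}

Part (a) is a counterpart of the convolution theorem. It says that, within a block, the weight on the residual term cannot depend on the context or the action. The scalar weights of CADR are therefore forced.

\begin{corollary}[Sharpness]\label{cor:sharp}
Suppose that Assumptions~\ref{as:noise} and~\ref{as:ctx} hold. Let $\gamma$ be a schedule and $\mathcal I=\sum_j\lambda_j/v(\gamma^j)$. Some universally normal estimator has $T\widehat s_T^{\,2}\to\Vc(\gamma)$ in probability under $\gamma$ if and only if
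\[
\frac1{1-u_k}\sum_{j>k}\frac{\lambda_j}{v(\gamma^j)}\le2\mathcal I+\frac1{v_X}\qquad\text{for all }k<m,
\]
where $1/0=\infty$.
\end{corollary}

The condition holds if $v(\gamma^j)$ is nondecreasing in $j$, as when exploration decays. It also holds if $v(\gamma^j)\ge v_X$ for all $j$. When it fails, Theorem~\ref{thm:char} gives the exact optimum.

\begin{corollary}[CADR is admissible]\label{cor:adm}
Suppose that Assumptions~\ref{as:noise} and~\ref{as:ctx} hold. If a universally normal estimator has $\widehat s_T\le\{1+o_P(1)\}\,\widehat s_T^{\,\mathrm{CADR}}$ under every schedule, then under every schedule
\[
\widehat s_T/\widehat s_T^{\,\mathrm{CADR}}=1+o_P(1)\qquad\text{and}\qquad \widehat\Psi_T-\widehat\Psi_T^{\mathrm{CADR}}=o_P(T^{-1/2}).
\]
The same holds under every design that adaptively picks one policy per block from a finite menu.
\end{corollary}

An admissible estimator can still have a poor worst case. We can compute the best worst case when $v_X=0$, as with constant treatment effects. Let $\bar\iota$ be the supremum of $1/v(g)$ over policies bounded away from zero, and fix $\kappa>1$. The \emph{inflation} of an estimator is the least $\rho$ such that $T\widehat s_T^{\,2}\le\rho\,\Vc(\gamma)+o_P(1)$ under every schedule, on any partition, with $\Vc(\gamma)\le\kappa/\bar\iota$.

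\begin{corollary}[Minimax weights]\label{cor:minimax}
Suppose that Assumptions~\ref{as:noise} and~\ref{as:ctx} hold and $v_X=0$. CADR has inflation $\kappa$. The least inflation of a universally normal estimator is
\[
\rho_\kappa=1+\tfrac14\log\kappa .
\]
It is attained by $h_t=\ell_t=T\sqrt{\bar\iota/\rho_\kappa}\,\{F(U_t)-F(U_{t-1})\}$, where
\[
F(u)=\min(\sqrt\kappa\,u,\sqrt u,1),\qquad U_t=\frac1{T\bar\iota}\sum_{2n<s\le t}\widehat\sigma_s^{-2}.
\]
\end{corollary}

For $\kappa=100$, the inflation falls from 100 to about 2.15. Here $\bar\iota$ is only a tuning constant, and validity does not depend on its value. Weights of a similar shape appear in online debiasing \citep{khamaru,ying}.

\section{Two Boundary Cases}

\subsection{Two arms and no contexts}

Let $\X$ be a single point, $K=2$ and $\Psi=\mu_1-\mu_2$. Assumption~\ref{as:ctx} fails, because the agent cannot abandon both arms at once. An estimator can exploit this.

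Fix $p_0\in(0,1/2]$. Let $F(p)=\sqrt{p(1-p)}$ on $[p_0,1-p_0]$, and extend it linearly to $F(0)=F(1)=0$. Prepare $T$ slots with coefficients $c_i=T\{F(i/T)-F((i-1)/T)\}$. Pulls of arm 1 fill the slots from the left, and pulls of arm 2 fill them from the right. Let $i(t)$ be the slot of round $t$, and $\widehat p$ the final fraction of pulls of arm 1. Let $\widehat\omega_a^2$ be the sample variance of arm $a$, and $\widehat\omega=\max_a\widehat\omega_a$. With an independent $\xi\sim\mathcal N(0,1)$, define
\begin{equation}\label{eq:two}
\widehat\Psi_T=\frac{\sum_tc_{i(t)}Y(t)+\{\sum_tc_{i(t)}^2(\widehat\omega^2-\widehat\omega_{A(t)}^2)\}^{1/2}\xi}{TF(\widehat p)},\qquad
\widehat s_T=\frac{\widehat\omega\,(\sum_ic_i^2)^{1/2}}{TF(\widehat p)}.
\end{equation}
Every slot is used exactly once, so the sum of squared weights does not depend on the agent. No propensities are needed. Late pulls of a heavily played arm enter with the opposite sign to its early pulls. Negative weights also occur in the adaptive tests of \citet{robertson}.

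\begin{theorem}\label{thm:two}
Let $\rho_0=1+\frac12\log\{(1-p_0)/p_0\}$.
\begin{enumerate}
\item[(a)] Suppose that outcomes are instead Gaussian with a known common variance, used in place of $\widehat\omega_a^2$. Then $(\widehat\Psi_T-\Psi)/\widehat s_T$ is exactly $\mathcal N(0,1)$ for every $T$ and every agent, deterministic or not, that plays both arms.
\item[(b)] With bounded outcomes, \eqref{eq:two} is universally normal at every $Q_0$ with positive variances. If both variances equal $\omega^2$, then $T\widehat s_T^{\,2}=\{\rho_0+o_P(1)\}\,\omega^2/\{\widehat p(1-\widehat p)\}$ on the event $\widehat p\in[p_0,1-p_0]$.
\item[(c)] At such an equal-variance $Q_0$, suppose that a universally normal estimator has $T\widehat s_T^{\,2}\le\rho\,\Vp+o_P(1)$ under every schedule with average allocation in $[p_0,1-p_0]$. Then $\rho\ge\rho_0$.
\end{enumerate}
\end{theorem}

With $p_0=1/2$, the pooled bound is attained on every balanced design, even if the arms are played one after the other. So Assumption~\ref{as:ctx} cannot be dropped from Theorem~\ref{thm:bound}. With $p_0=0.1$, the price is about 2.1. One more relevant context, or one more arm, makes it unbounded.

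\subsection{Finite samples and vanishing exploration}

Return to the crossover example, with $T\ge4$ even and outcomes in $\{-1,1\}$. The treatment has mean $\mu_x\in[-1/2,1/2]$ at context $x$, the other action has mean zero, and $\Psi=(\mu_1+\mu_2)/2$. Call an estimator \emph{$(\delta,\epsilon)$-normal} if
\[
\sup_z\big|\Pr[(\widehat\Psi_T-\Psi)/\widehat s_T\le z]-\Phi(z)\big|\le\delta
\]
for every $\mu$ and every agent whose propensities are at least $\epsilon$. The analyst knows $\epsilon$, and both $\delta$ and $\epsilon$ may depend on $T$.

\begin{theorem}\label{thm:finite}
There are universal constants $c,C>0$ such that the following holds whenever $\delta+\sqrt\epsilon\le c$. Let $s^*=1/\{(\delta+\sqrt\epsilon)\sqrt T\}$, and consider the crossover schedule at $\mu=0$.
\begin{enumerate}
\item[(a)] Every $(\delta,\epsilon)$-normal estimator has $\Pr[\widehat s_T\ge cs^*]\ge1/2$.
\item[(b)] If $\delta\ge C/\sqrt{\epsilon T}$, some $(\delta,\epsilon)$-normal estimator has $\Pr[\widehat s_T\le Cs^*]\ge3/4$.
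\end{enumerate}
\end{theorem}

The pooled standard error here is $\sqrt{2/T}$. If exploration may decay polynomially, then any polynomial rate of normal approximation costs a polynomial factor in width.

\section{Conclusions}

The information that stabilized estimators discard is unavailable to any procedure that is exact under all designs. For such procedures, the concurrent variance \eqref{eq:vcon} replaces the pooled one, and the only choice that matters on batched schedules is how to spread scalar weights over time. To do better, an analyst must restrict the agent, use knowledge of its rule, or give up exactness.

\section{Societal Impact and Limitations}

Our results bear on the planning of trials. If the analysis must be exact under unplanned changes of allocation, then all subgroups and arms that matter to the target should be explored at the same time. Enrolling them at different times may add little precision.

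Definition~\ref{def:un} is stronger than normality for one fixed agent and environment, since it allows local alternatives and horizon-dependent agents. The agents in our lower bounds are adversarial and need not have low regret. The sharp constants assume finitely many actions, bounded outcomes, and an exploration floor that is fixed but not known to the analyst. Theorem~\ref{thm:bound} covers fully sequential designs, whereas Theorem~\ref{thm:char} concerns schedules. For known or vanishing floors, we determine only the order of the loss, and only in the crossover model. We report no simulations.

\newpage
\appendix
\begin{center}\large Supplementary Material for:\\{\Large\bf The Efficiency Bound for Post-Contextual-Bandit Inference}\end{center}

\section{Proof of the efficiency bound}

\subsection{Preliminary lemmas}

Given a design, let $P_{\bm\eta}$ be the law of the data under a drift, and $P_0$ the law under $Q_0$. Directions are constant drifts. Define
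\[
S_T(\bm\eta)=\frac1{\sqrt T}\sum_j\sum_{t\in I_j}(\eta_X+\eta_Y^j)(O(t)),\qquad
J_T(\bm\eta)=Q_{0,X}\eta_X^2+\sum_j\lambda_j\ip{\bar g_j\eta_Y^j}{\eta_Y^j}.
\]

\begin{lemma}[Likelihood expansion]\label{lem:lr}
For every design, drift and $\theta\in\mathbb R$, we have $S_T(\bm\eta)=O_P(1)$ and
\[
\log(dP_{\theta\bm\eta}/dP_0)=\theta S_T(\bm\eta)-\tfrac12\theta^2J_T(\bm\eta)+o_P(1).
\]
The laws $P_{\theta\bm\eta}$ and $P_0$ are mutually contiguous.
\end{lemma}

\begin{proof}
The policy factors cancel, so the likelihood ratio is a product of factors $1+\theta\eta_X/\sqrt T$ and $1+\theta\eta_Y^j/\sqrt T$. Expand their logarithms to second order, with total error $O(T^{-1/2})$. The linear term is a martingale with bounded variance. The quadratic term differs from its compensator by an average of bounded martingale differences. This proves the expansion.

The log ratio is thus tight under $P_0$, so $P_0$ is contiguous to $P_{\theta\bm\eta}$. Each factor has conditional second moment $1+O(1/T)$. The ratio is therefore bounded in $L_2(P_0)$, which gives the other direction.
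\end{proof}

Fix a round $t$ and a statistic $\phi\in[0,1]$. For an agent $\mathsf g$ and an environment $Q$, let $M^{\mathsf g}_Q$ be the following function of $\bar O(t)$: the expectation of $\phi$ when the remaining rounds are generated by $\mathsf g$ and $Q$.

\begin{lemma}[Switching]\label{lem:switch}
Let $\mathsf g$ and $\mathsf g'$ use the same rules up to round $t$. There are agents $\mathsf g^+$ and $\mathsf g^-$, using only policies of $\mathsf g$ and $\mathsf g'$, with
\[
E_Q^{\mathsf g^+}\phi-E_Q^{\mathsf g^-}\phi=E_Q|M_Q^{\mathsf g}-M_Q^{\mathsf g'}|.
\]
\end{lemma}

\begin{proof}
After round $t$, let $\mathsf g^+$ continue as $\mathsf g$ if $M_Q^{\mathsf g}\ge M_Q^{\mathsf g'}$, and as $\mathsf g'$ otherwise. Let $\mathsf g^-$ make the opposite choice. The resulting log is the one that the chosen agent would have produced. The two expectations are therefore $E_Q\max(M_Q^{\mathsf g},M_Q^{\mathsf g'})$ and $E_Q\min(M_Q^{\mathsf g},M_Q^{\mathsf g'})$.
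\end{proof}

Switching between two tame designs gives a tame design. We say that a map $\pi:\X\to\A$ \emph{avoids} a function $f$ if $f(x,\pi(x),y)=0$ for all $x,y$. Let $\pi_\epsilon(a\mid x)=(1-\epsilon)\Ind\{a=\pi(x)\}+\epsilon/K$.

\begin{lemma}[Avoidable directions]\label{lem:avoid}
Under Assumptions~\ref{as:noise} and~\ref{as:ctx}, there is a finite set $\Pi$ of measurable maps $\X\to\A$ with two properties.
\begin{enumerate}
\item[(a)] Every outcome direction orthogonal to $r$ is a finite sum of outcome directions, each orthogonal to $r$ and avoided by a member of $\Pi$.
\item[(b)] Some outcome direction $\chi$ with $\ip r\chi=1$ is avoided by a member of $\Pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $C\subset\X\times\A$ with $\ip r{r\Ind_C}>0$, put $\chi_C=r\Ind_C/\ip r{r\Ind_C}$. Let $f$ be an outcome direction with $\ip rf=0$.

In cases (i) and (ii), let $\Pi$ be the constant maps and $C_a=\X\times\{a\}$. Choose $a_0$ such that $\chi=\chi_{C_{a_0}}$ is defined. Then
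\[
f=\sum_a\big(f\Ind_{C_a}-\ip r{f\Ind_{C_a}}\chi\big),
\]
and each term is orthogonal to $r$. In case (i), a term involves at most two actions, so a third action avoids it. In case (ii) with $K=2$, the coefficient of $\chi$ vanishes for $a\ne a_0$, so each term involves only one action.

In case (iii), let $\Pi$ be the maps that are constant on $S$ and on $S^c$. Put $C_a=S\times\{a\}$ and $C_a'=S^c\times\{a\}$. Any function supported on some $C_a\cup C'_{a'}$ is avoided by a member of $\Pi$. Choose $a_0,a_1$ such that $\chi=\chi_{C_{a_0}}$ and $\chi'=\chi_{C'_{a_1}}$ are defined. Let $c_a=\ip r{f\Ind_{C_a}}$ and $c'_a=\ip r{f\Ind_{C'_a}}$. Since $\sum_a(c_a+c_a')=0$,
\[
f=\sum_a(f\Ind_{C_a}-c_a\chi')+\sum_a(f\Ind_{C'_a}-c'_a\chi)+\Big(\sum_ac_a\Big)(\chi'-\chi).
\]
Each term is as required. In all cases, $\chi$ proves (b).
\end{proof}

\begin{lemma}[Linearization]\label{lem:lin}
Under Assumption~\ref{as:noise} and any tame design, a universally normal estimator has $B_T=O_P(1)$. Moreover, $Z_T-\dot\Psi(\eta)B_T\xrightarrow{d}\mathcal N(0,1)$ under $P_\eta$ for every direction $\eta$.
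\end{lemma}

\begin{proof}
The studentized error at $Q_{T,\eta}$ is $Z_T-\{\dot\Psi(\eta)+O(T^{-1/2})\}B_T$. By contiguity it is tight under $P_0$, as is $Z_T$. Taking $\eta=(0,r)$ shows that $B_T$ is tight. By contiguity again, the $O(T^{-1/2})$ term is then negligible under every $P_\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:drift}}

Fix a tame design $\mathsf g$ and a balanced drift with $\dot\Psi(\bm\eta)=\theta$. We hold its $\eta_X$ fixed and index environments by their outcome direction. Let $\mathcal H$ be the set of outcome directions $f$ with $\ip rf=\ip r{\eta_Y^1}$. The hypothesis applies to every member of $\mathcal H$. Fix $k<m$, and define $M_f^{\mathsf g}$ at the end of block $k$ with $\phi=\phi_T$. We claim that
\begin{equation}\label{eq:forget}
M_f^{\mathsf g}-M_{f'}^{\mathsf g}=o_P(1)\qquad\text{for all }f,f'\in\mathcal H.
\end{equation}

By Lemma~\ref{lem:avoid}(a), we can pass from $f$ to $f'$ within $\mathcal H$ in finitely many avoidable steps. So we may assume that some $\pi$ avoids $f-f'$. Let $\mathsf g^\epsilon$ follow $\mathsf g$ through block $k$ and play $\pi_\epsilon$ afterwards. This design is tame. The hypothesis, Lemma~\ref{lem:switch} and contiguity give
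\[
M_f^{\mathsf g}-M_f^{\mathsf g^\epsilon}=o_P(1),\qquad M_{f'}^{\mathsf g}-M_{f'}^{\mathsf g^\epsilon}=o_P(1).
\]
Under $\mathsf g^\epsilon$, the remaining rounds are i.i.d., and the two environments differ only when $A\ne\pi(X)$. For large $T$, the $\chi^2$ divergence of one round is at most $2\epsilon\|f-f'\|_\infty^2/T$, and this also bounds its Kullback--Leibler divergence. By Pinsker's inequality,
\[
|M_f^{\mathsf g^\epsilon}-M_{f'}^{\mathsf g^\epsilon}|\le\sqrt\epsilon\,\|f-f'\|_\infty
\]
for every history. Since $\epsilon$ is arbitrary, \eqref{eq:forget} follows.

Let $\bm\eta^{(k)}$ agree with $\bm\eta$ through block $k$ and stay at $\eta_Y^k$ afterwards. The drifts $\bm\eta^{(k)}$, $\bm\eta^{(k+1)}$ and $\bm\eta$ give the first $k$ blocks the same law. Hence
\[
E_{\bm\eta^{(k+1)}}\phi_T-E_{\bm\eta^{(k)}}\phi_T=E_{\bm\eta}\big[M^{\mathsf g}_{\eta_Y^{k+1}}-M^{\mathsf g}_{\eta_Y^k}\big]\to0,
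\]
by \eqref{eq:forget}, contiguity and boundedness. Sum over $k$, noting that $\bm\eta^{(1)}$ is constant in time and $\bm\eta^{(m)}=\bm\eta$. \qed

\subsection{Proof of Theorem~\ref{thm:bound}}

\paragraph{A bound for one drift.} Let $\bm\eta$ be balanced with $\dot\Psi(\bm\eta)=1$. By Lemma~\ref{lem:lin}, Theorem~\ref{thm:drift} applies to $\phi_T=\Ind\{Z_T-\theta B_T\le z\}$. Therefore
\begin{equation}\label{eq:driftnormal}
P_{\theta\bm\eta}[Z_T-\theta B_T\le z]\to\Phi(z)\qquad\text{for all }\theta,z.
\end{equation}
We claim that
\begin{equation}\label{eq:pathCR}
B_T^2\le J_T(\bm\eta)+o_P(1).
\end{equation}

Suppose not. Then, for some $\delta>0$, the probability of $B_T^2\ge J_T+2\delta$ stays bounded away from zero along a subsequence. The variables $Z_T$, $S_T$ and $B_T$ are tight. Cover a large bounded range of $B_T^2$ by finitely many intervals of length $\delta$. We obtain constants $b,p,C>0$ and a further subsequence along which
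\[
\mathcal E_T=\{B_T\ge b,\ J_T\le b^2-\delta,\ |Z_T|\le C,\ |S_T|\le C\}
\]
has $P_0$-probability at least $p$. Fix $\theta>C/b$. On $\mathcal E_T$, we have $Z_T-\theta B_T\le C-\theta b$. By \eqref{eq:driftnormal} and Lemma~\ref{lem:lr},
\[
e^{-(\theta b-C)^2/2}\ge\Phi(C-\theta b)\ge\liminf_T P_{\theta\bm\eta}(\mathcal E_T)\ge p\,e^{-\theta C-\theta^2(b^2-\delta)/2}.
\]
This is false for large $\theta$, which proves \eqref{eq:pathCR}.

\paragraph{The least favorable drift.} Given policies $\gamma^1,\dots,\gamma^m$ bounded away from zero, let $\mathcal I=\sum_j\lambda_j/v(\gamma^j)$ and $V=\Vc(\gamma)=v_X+1/\mathcal I$. Define $\bm\eta^\gamma$ by
\[
\eta_X=\frac{D_X}{V},\qquad \eta_Y^j=\frac{r}{\gamma^j\,v(\gamma^j)\,\mathcal I\,V}.
\]
Then $\ip r{\eta_Y^j}=1/(\mathcal IV)$ for every $j$, so this drift is balanced and $\dot\Psi(\bm\eta^\gamma)=1$. If $\bar g_j=\gamma^j$ for all $j$, then $J_T(\bm\eta^\gamma)=(v_X+1/\mathcal I)/V^2=1/V$.

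\paragraph{From fixed to realized policies.} Each $\bar g_j$ lies in the convex hull of $\mathcal G$. This hull is totally bounded in $L_1(Q_{0,X})$ and has a positive floor. On its $m$-fold product, the drifts $\bm\eta^\gamma$ are uniformly bounded. Also, $\Vc$ is Lipschitz there and bounded away from zero and infinity.

Take a finite $\delta'$-net of this product, and apply \eqref{eq:pathCR} to $\bm\eta^\gamma$ for all net points $\gamma$ at once. Using the point nearest to $(\bar g_1,\dots,\bar g_m)$ gives
\[
B_T^2\le1/\Vc(\bar g_1,\dots,\bar g_m)+C'\delta'+o_P(1),
\]
where $C'$ does not depend on $\delta'$. As $\delta'$ is arbitrary, the theorem follows. \qed

\subsection{Proof of Corollary~\ref{cor:test}}

Let $\Delta=\dot\Psi(\eta)$ and $V=\Vc(\gamma)$. The drift $\bm\eta'=\eta-\Delta\bm\eta^\gamma$ is balanced, with $\dot\Psi(\bm\eta')=0$. By Theorem~\ref{thm:drift}, the test has limiting size $\alpha$ under it. The rounds are independent under a schedule. By Lemma~\ref{lem:lr} and the central limit theorem, $\log(dP_\eta/dP_{\bm\eta'})$ converges to $\mathcal N(-\Delta^2/(2V),\Delta^2/V)$ under $P_{\bm\eta'}$. The Neyman--Pearson lemma gives the bound. \qed

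\section{Proof of the asymptotic normality of the two-weight estimator}

\begin{lemma}[Pilot estimators]\label{lem:pilot}
There are estimators based on rounds $1,\dots,2n$, with $|\widehat{\bar Q}|\le1$, such that under every environment $Q_0$ and every tame design,
\[
\sum_aQ_{0,X}|\widehat{\bar Q}-\bar Q_0|(a,\cdot)+|\widehat v_X-v_X|+\sup_{g\in\mathcal G}|\widehat v(g)-v(g)|=o_P(1).
\]
\end{lemma}

\begin{proof}
Choose increasing finite partitions of $\X$ that generate its $\sigma$-field, the $n$th having at most $\sqrt n$ cells. Fix an action $a$ and $p\in\{1,2\}$. For a cell $C$, let
\[
N_C=\sum_{s\le n}\Ind\{X(s)\in C\},\qquad U_C=\sum_{s\le n}\frac{\Ind\{X(s)\in C,\ A(s)=a\}\,Y(s)^p}{g_s(a\mid X(s))}.
\]
On $C$, let $\widehat m_p(a,\cdot)$ be $U_C/N_C$ clipped to $[-1,1]$, with $0/0=0$. Let $m_C$ be the $Q_{0,X}$-average over $C$ of the true $p$th conditional moment. Then
\[
Q_{0,X}(C)\,|\widehat m_p-m_C|\le3|N_C/n-Q_{0,X}(C)|+|U_C/n-Q_{0,X}(C)m_C|.
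\]
If $\epsilon$ is the floor of the design, each difference on the right is a martingale average with second moment at most $Q_{0,X}(C)/(\epsilon n)$. Summing over cells gives an expected error of at most $4\epsilon^{-1/2}n^{-1/4}$. The cell averages converge in $L_1$ to the true moment by martingale convergence. Thus $\widehat{\bar Q}=\widehat m_1$ and $\widehat\omega^2=(\widehat m_2-\widehat m_1^2)_+$ are $L_1$-consistent for $\bar Q_0$ and the conditional variance $\omega_0^2$.

Let $\widehat Q_X$ be the empirical law of $X(n+1),\dots,X(2n)$, which are i.i.d.\ and independent of the first $n$ rounds. Set
\[
\widehat v_X=\operatorname{Var}_{\widehat Q_X}(\widehat q),\qquad \widehat v(g)=\widehat Q_X\sum_a(g^*)^2\,\widehat\omega^2/g .
\]
Conditioning on the first $n$ rounds shows that $\widehat v_X$ is consistent. It also shows that replacing $\widehat\omega^2$ by $\omega_0^2$ changes $\widehat v(g)$ by $o_P(1)$, uniformly over $g\ge\epsilon$. The class $\{\sum_a(g^*)^2\omega_0^2/g:g\in\mathcal G\}$ has finite $L_1$ bracketing numbers, so it obeys the uniform law of large numbers \citep[Theorem 19.4]{vdv}.
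\end{proof}

We use the following martingale central limit theorem \citep[Corollary 3.1 and the remarks after it]{hall}. Suppose that a square-integrable martingale difference array satisfies the conditional Lindeberg condition, and that the sum of its conditional variances tends in probability to a constant $c$. Then its sum converges to $\mathcal N(0,c)$.

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Work under $Q=Q_{T,\eta}$. By contiguity, the hypotheses and Lemma~\ref{lem:pilot} hold there too. Setting weights to zero when they exceed $T^{1/4}$ in absolute value changes nothing with probability tending to one, so we may assume square integrability.

Let $\bar q=Q_X\widehat q$. The conditional mean of $W_t$ is $h_t\{\Psi(Q)-\bar q\}+\ell_t\bar q$. These means sum to $N_T\Psi(Q)+o_P(\sqrt T)$. The studentized error therefore equals
\[
\frac1{\sqrt T}\sum_t\{W_t-E[W_t\mid\bar O(t-1)]\}+\sqrt{(1-\widehat e_T)_+}\,\xi+o_P(1).
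\]
In conditional $L_2$ norm, $W_t$ differs from $h_tr/g_t+\ell_t(D_X+\Psi_0)$ by $o_P(1)$, uniformly in $t$. The densities of $Q$ tend uniformly to one. So the conditional variances in the first term sum to $\widehat e_T+o_P(1)$.

Write $\xi$ as the sum of $T$ independent $\mathcal N(0,1/T)$ variables, revealed after round $T$. The total conditional variance of the extended array tends to one. The Lindeberg condition holds because $|W_t|\le C(|h_t|+|\ell_t|)$ and the added increments are Gaussian with variance at most $1/T$.
\end{proof}

\section{Proof of the characterization}

\subsection{Influence functions by block}

Let $\mathcal T$ be the closure of the outcome directions under $\ip\cdot\cdot$. It is a separable Hilbert space. For $f\in\mathcal T$ or $f=D_X$, put $S_{T,j}(f)=T^{-1/2}\sum_{t\in I_j}f(O(t))$.

\begin{lemma}\label{lem:rep}
Suppose that Assumption~\ref{as:noise} holds and that an estimator is universally normal. Consider countably many schedules on one partition. Every subsequence has a further subsequence along which, under each of these schedules, $(Z_T,B_T,S_{T,j}(f))$ converges in finite-dimensional distributions to some $(Z,B,S_j(f))$.

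There are $\psi_j\in\mathcal T$ and $\ell_j\in\mathbb R$, depending only on $\gamma^1,\dots,\gamma^j$, such that
\[
E[ZS_j(f)]=\lambda_j\ip{\psi_j}f\quad(f\in\mathcal T),\qquad E[ZS_j(D_X)]=\lambda_j\ell_jv_X .
\]
With $b=EB\in[0,\infty)$, they satisfy
\begin{equation}\label{eq:rep}
\sum_j\lambda_j\psi_j=br,\qquad v_X\sum_j\lambda_j\ell_j=v_Xb,\qquad \sum_j\lambda_j\{\ip{\psi_j}{\psi_j/\gamma^j}+\ell_j^2v_X\}\le1 .
\end{equation}
If the schedule plays $\pi_\epsilon$ in all blocks after $k\ge0$, and $\pi$ avoids the outcome direction $f$, then
\begin{equation}\label{eq:threat}
\Big|\,b\ip rf-\sum_{j\le k}\lambda_j\ip{\psi_j}f\Big|\le\sqrt{\epsilon\ip ff}.
\end{equation}
\end{lemma}

\begin{proof}
Tightness and a diagonal argument give convergence for $D_X$ and a countable dense subset of $\mathcal T$. The bound $ES_{T,j}(f)^2\le\ip ff$ extends it to all of $\mathcal T$. The limits $S_j$ are independent centered Gaussian processes. For $f,f'\in\mathcal T$,
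\[
E[S_j(f)S_j(f')]=\lambda_j\ip{\gamma^jf}{f'},\qquad E[S_j(f)S_j(D_X)]=0,\qquad ES_j(D_X)^2=\lambda_jv_X .
\]
The Riesz theorem gives $\psi_j$. If $v_X=0$, take $\ell_j=0$. The orthogonal projection of $Z$ on the span of these variables is $\sum_j\{S_j(\psi_j/\gamma^j)+\ell_jS_j(D_X)\}$. Since $EZ^2=1$, the inequality in \eqref{eq:rep} follows.

Let $\eta=(0,f)$ for an outcome direction $f$, or let $\eta=(f,0)$ with $f=D_X$. Put $S=\sum_jS_j(f)$ and $\Lambda_\theta=\exp(\theta S-\theta^2ES^2/2)$. By Lemma~\ref{lem:lr} and Le Cam's third lemma \citep[Theorem 6.6]{vdv}, the limit law under $P_{\theta\eta}$ has density $\Lambda_\theta$ with respect to the limit law under $P_0$. Under this tilted law, $Z-\theta\dot\Psi(\eta)B$ is standard normal, by Lemma~\ref{lem:lin}.

Since $\Lambda_\theta^{-1}$ has all moments, Cauchy--Schwarz shows that $Z-\theta\dot\Psi(\eta)B$ has all moments under the original law as well. Taking $f=r$ shows that $B$ does too. We may therefore differentiate
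\[
E[\{Z-\theta\dot\Psi(\eta)B\}\Lambda_\theta]=0
\]
at $\theta=0$. This gives $E[ZS]=\dot\Psi(\eta)b$, and hence both equalities in \eqref{eq:rep}.

Now let two schedules agree through block $j$. Apply Lemma~\ref{lem:switch} at $Q_0$ to $\phi=w(Z_T)$, where $w:\mathbb R\to[0,1]$ is continuous. The two conditional expectations of $w(Z_T)$ given the first $j$ blocks differ by $o(1)$ in $L_1$. Multiplying by bounded continuous functions of $S_{T,j}(f)$ shows that $(Z,S_j(f))$ has the same law under both schedules. So they have the same $\psi_j$ and $\ell_j$.

Finally, the left side of \eqref{eq:threat} equals $|\sum_{j>k}\lambda_j\ip{\psi_j}f|$. By Cauchy--Schwarz and \eqref{eq:rep}, this is at most $\ip{\pi_\epsilon f}f^{1/2}\le\sqrt{\epsilon\ip ff}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:char}}

\paragraph{Part (a).} Enlarge $\mathcal S$ by all schedules that follow one of its members through some block $k<m$ and then play $\pi_\epsilon$, where $\pi\in\Pi$ and $1/\epsilon\in\mathbb N$. Apply Lemma~\ref{lem:rep}. Fix $\gamma\in\mathcal S$ and $k<m$, and let $\Sigma_k=\sum_{j\le k}\lambda_j\psi_j$. This function is the same for all continuations after block $k$.

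Let $\epsilon\to0$ in \eqref{eq:threat}. We find that $\ip{\Sigma_k}f=0$ for every outcome direction $f$ that is orthogonal to $r$ and avoided by a member of $\Pi$. By Lemma~\ref{lem:avoid}(a), the same holds for all outcome directions orthogonal to $r$. Because $r$ is bounded, these are dense in the orthogonal complement of $r$ in $\mathcal T$. So $\Sigma_k$ is a multiple of $r$. By \eqref{eq:rep}, so is $\Sigma_m$.

It follows that $\psi_j=h_jr$ for numbers $h_j$ that depend only on $\gamma^1,\dots,\gamma^j$. If $v_X=0$, redefine $\ell_j=h_j$. Now \eqref{eq:rep} reads $H_m=L_m=b$ and $e_m\le1$.

For the remaining constraints, take $\chi$ and $\pi$ from Lemma~\ref{lem:avoid}(b). Let $b^\epsilon\ge0$ and $\ell_j^\epsilon$ belong to the schedule that switches to $\pi_\epsilon$ after block $k$. By \eqref{eq:threat}, $b^\epsilon\to H_k$, so $H_k\ge0$. By \eqref{eq:rep} and Cauchy--Schwarz,
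\[
v_X(b^\epsilon-L_k)^2=v_X\Big(\sum_{j>k}\lambda_j\ell_j^\epsilon\Big)^2\le(1-u_k)(1-e_k).
\]
Letting $\epsilon\to0$ completes \eqref{eq:plan}. The variable $R$ is the residual of the projection in Lemma~\ref{lem:rep}, which gives its stated properties.

\paragraph{Part (b).} Necessity follows from (a), since $B\ge\beta(\gamma)$ almost surely implies $H_m=EB\ge\beta(\gamma)$.

For sufficiency, fix a weight plan. For each $\gamma\in\mathcal S$, interpolate $H_k$, $L_k$ and $e_k$ linearly to functions $H$, $L$ and $e$ on $[0,1]$ that vanish at zero. Since $H(1)=L(1)$, we have $|H(u)-L(u)|\le C(1-u)$. The function
\[
G_\gamma(u)=e(u)+v_X\{H(u)-L(u)\}^2/(1-u),\qquad G_\gamma(1)=e(1),
\]
is continuous, and convex on each block. By \eqref{eq:plan}, it is at most one. Let $\widehat G_\gamma$ be the same function with $\widehat v$ and $\widehat v_X$ in place of $v$ and $v_X$, and put
\[
\widehat c=\max\{1,\max_{\gamma,u}\widehat G_\gamma(u)\}^{-1/2}.
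\]

Fix a finite set of contexts that distinguishes the distinct policies occurring in $\mathcal S$. Say that two policies \emph{match} if they agree on this set and on $X(n+1),\dots,X(2n)$. Matching policies have the same value of $\widehat v$. Let $\tau\ge0$ be the last round such that $g_1,\dots,g_\tau$ match the corresponding policies of some $\gamma\in\mathcal S$, and put $u=\tau/T$. For $t>2n$, use
\[
(h_t,\ell_t)=\begin{cases}\widehat c\,(h_j,\ell_j),&t\le\tau,\ t\in I_j,\\[2pt]
\widehat c\,\big(0,\ \{H(u)-L(u)\}/(1-u)\big),&t>\tau,\end{cases}
\qquad\text{and}\qquad N_T=\widehat c\,TH(u)+1 .
\]
The plan depends only on the policies played so far, so these weights are well defined and predictable. They are also bounded, and $N_T>0$.

On every log, both $\sum_th_t$ and $\sum_t\ell_t$ equal $N_T+O(n)$, and $\widehat e_T=\widehat c^{\,2}\widehat G_\gamma(u)+o(1)\le1+o(1)$. Theorem~\ref{thm:clt} therefore applies at every environment. At $Q_0$ and under $\gamma\in\mathcal S$, we have $\tau=T$. Also $\widehat c\to1$ in probability, by Lemma~\ref{lem:pilot} with the policies of $\mathcal S$ included in $\mathcal G$. So $B_T\to H_m\ge\beta(\gamma)$ in probability. \qed

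\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Take $\mathcal S=\{\gamma\}$ and $b=\Vc(\gamma)^{-1/2}$. By Cauchy--Schwarz, every plan has $e_m\ge H_m^2\Vc(\gamma)$. So $H_m\ge b$ forces equality, which means $h_j=b/\{v(\gamma^j)\mathcal I\}$ and, if $v_X>0$, $\ell_j=b$. If $v_X=0$, we may take $\ell_j=b$ as well.

It remains to check the last constraint of \eqref{eq:plan}. Put $s=1-u_k$ and $q=\mathcal I^{-1}\sum_{j>k}\lambda_j/v(\gamma^j)$. Then $H_k-L_k=b(s-q)$ and $1-e_k=b^2(v_Xs+q/\mathcal I)$. The constraint becomes $v_X(q-2s)\le s/\mathcal I$, which is the stated condition.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adm}]
Fix $\gamma$ and write $\sigma_j=\sigma(\gamma^j)$. Let $\gamma^{(k)}$ follow $\gamma$ through block $k$ and keep playing $\gamma^k$ afterwards. Apply Theorem~\ref{thm:char}(a) to these $m$ schedules, with $\ell_j=h_j$ if $v_X=0$. We show by induction that $h_k=\ell_k=1/\sigma_k$ along $\gamma$.

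Suppose this holds before block $k$, and let $s=1-u_{k-1}$. On $\gamma^{(k)}$, the remaining variance budget is $s$. The remaining weights of both kinds have the same total $d$, and the hypothesis gives $d\ge s/\sigma_k$. By Jensen's inequality, they cost at least $d^2\sigma_k^2/s\ge s$. Equality must hold, so all remaining weights equal $1/\sigma_k$. This completes the induction.

On $\gamma$ we thus have $e_m=1$, so $R=0$. Also $B\ge H_m=EB$, so $B=H_m$. Since the subsequence was arbitrary,
\[
Z_T=\frac1{\sqrt T}\sum_j\sum_{t\in I_j}\frac{(r/\gamma^j+D_X)(O(t))}{\sigma_j}+o_P(1),\qquad B_T=\sum_j\frac{\lambda_j}{\sigma_j}+o_P(1).
\]
The same argument applies to CADR itself. The claim follows because $\sqrt T(\widehat\Psi_T-\Psi_0)=Z_T/B_T$.

A design with a finite menu realizes one of finitely many schedules. On the event that it realizes $\gamma$, the law of the log is bounded above by its law under $\gamma$. Convergence in probability therefore carries over.
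\end{proof}

\begin{lemma}[Obstacle bound]\label{lem:obst}
Let $F$ be concave and Lipschitz on $[0,1]$, with $F(0)=0$, and locally affine outside a closed interval $J$. Let $f_i$ be absolutely continuous, with $f_i(0)=0$ and $\int f_i'^2\le\rho$. Suppose that $\liminf_i f_i\ge F$ on $J$. Suppose also that either $f_i(1)\to F(1)$, or $1\in J$ and $F'(1-)\ge0$. Then $\rho\ge\int F'^2$.
\end{lemma}

\begin{proof}
A subsequence converges uniformly, with weakly converging derivatives, to some $f$ with $\int f'^2\le\rho$. Integration by parts gives
\[
\int F'(f-F)'=F'(1-)(f-F)(1)+\int(f-F)\,d(-F')\ge0,
\]
because $d(-F')$ is a nonnegative measure carried by $J$. Hence $\int f'^2\ge\int F'^2+2\int F'(f-F)'\ge\int F'^2$.
\end{proof}

The $f_i$ are equicontinuous, so it suffices to check the lower bound on increasingly fine grids.

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
Note that $\int F'^2=\rho_\kappa$ and $\Vc=1/\mathcal I$. For the proposed weights, Cauchy--Schwarz gives
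\[
\widehat e_T=\frac1{\rho_\kappa}\sum_t\frac{\{F(U_t)-F(U_{t-1})\}^2}{U_t-U_{t-1}}\le1 .
\]
The weights are $O_P(1)$ because $F$ is Lipschitz, so Theorem~\ref{thm:clt} applies. On the schedules in question, $B_T\to\sqrt{\bar\iota/\rho_\kappa}\,F(\mathcal I/\bar\iota)=\sqrt{\mathcal I/\rho_\kappa}$ in probability.

Conversely, let an estimator have inflation $\rho$. Take a policy $g$ with $\iota=1/v(g)>\bar\iota/\kappa$. Take $\pi$ from Lemma~\ref{lem:avoid}(b), so that $v(\pi_\epsilon)\to\infty$ as $\epsilon\to0$. On $m$ equal blocks, consider the schedules that play $g$ through block $k$ and $\pi_\epsilon$ afterwards, for all $k\le m$ with $\iota k/m\ge\bar\iota/\kappa$. Theorem~\ref{thm:char} gives a plan whose interpolant $H$ along the schedule $k=m$ satisfies
\[
\int H'^2\le\iota,\qquad H(k/m)+v(\pi_\epsilon)^{-1/2}\ge\sqrt{\iota k/(m\rho)}.
\]
Here we used that the blocks after $k$ add at most $v(\pi_\epsilon)^{-1/2}$ to $H_m$. Apply Lemma~\ref{lem:obst} to $\sqrt{\rho/\iota}\,H$ with $J=[1/\kappa,1]$, as $\epsilon\to0$, $m\to\infty$ and $\iota\to\bar\iota$. This gives $\rho\ge\rho_\kappa$.

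The limiting precision of CADR is $\sum_j\lambda_jv(\gamma^j)^{-1/2}\ge\mathcal I/\sqrt{\bar\iota}$, so its inflation is at most $\kappa$. The schedules above approach this value as $k/m\to1/\kappa$.
\end{proof}

\section{Proofs for the boundary cases}

\subsection{Proof of Theorem~\ref{thm:two}}

Arm 1 fills slots $1,\dots,T\widehat p$, and arm 2 fills the rest. Their coefficients sum to $TF(\widehat p)$ and $-TF(\widehat p)$. Hence
\begin{equation}\label{eq:slots}
\sum_tc_{i(t)}Y(t)-TF(\widehat p)\Psi=\sum_tc_{i(t)}\{Y(t)-\mu_{A(t)}\}.
\end{equation}
The coefficient $c_{i(t)}$ is determined before $Y(t)$ is drawn, and $\sum_tc_{i(t)}^2=\sum_ic_i^2$ is deterministic.

\paragraph{Part (a).} Let $\omega^2$ be the common variance. For each $\theta$, the process
\[
\exp\Big\{\theta\sum_{s\le t}c_{i(s)}(Y(s)-\mu_{A(s)})-\tfrac12\theta^2\omega^2\sum_{s\le t}c_{i(s)}^2\Big\}
\]
is a martingale. At $t=T$, this shows that \eqref{eq:slots} has the moment generating function of $\mathcal N(0,\omega^2\sum_ic_i^2)$.

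\paragraph{Part (b).} The $c_i$ are bounded, and
\[
\frac1T\sum_ic_i^2\to\int F'^2=2(1-p_0)+\int_{p_0}^{1-p_0}\Big\{\frac1{4p(1-p)}-1\Big\}dp=\rho_0 .
\]
Under a tame design, the sample variances are consistent for the variances $\omega_a^2$, also under local alternatives. Divide \eqref{eq:slots} by $\sqrt T$ and append the noise term as in the proof of Theorem~\ref{thm:clt}. Conditioning on the action as well as the past, the conditional variances sum to $\rho_0\max_a\omega_a^2+o_P(1)$. The martingale central limit theorem gives normality. The formula for $\widehat s_T$ follows from the display above.

\paragraph{Part (c).} Let $\chi_a=r\Ind\{A=a\}/\omega^2$, so that $\ip r{\chi_a}=1$ and $\ip{\chi_a}{\chi_a}=\omega^{-2}$. Take $m$ equal blocks, with $m$ even. Let $\gamma^{(k)}$ play arm 1 with probability $1-\epsilon/2$ through block $k$, and with probability $\epsilon/2$ afterwards. Apply Lemma~\ref{lem:rep} to these schedules, and let $b_k$ be the value of $b$ for $\gamma^{(k)}$.

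Using the $\psi_j$ of $\gamma^{(m)}$, define $H(k/m)=\sum_{j\le k}\lambda_j\ip{\psi_j}{\chi_1}$, and interpolate linearly. By Cauchy--Schwarz and \eqref{eq:rep}, $\omega^2\int H'^2\le1$. By \eqref{eq:threat} with $f=\chi_1$, we have $|b_k-H(k/m)|\le\sqrt\epsilon/\omega$. Applied to $\gamma^{(m)}$ with $k=0$ and $f=\chi_2$, it also gives $0\le H(1)=b_m\le\sqrt\epsilon/\omega$.

The average allocation $p$ of $\gamma^{(k)}$ lies between $k/m$ and $1/2$, and $\Vp=\omega^2/\{p(1-p)\}$. So the hypothesis gives $\omega\sqrt\rho\,b_k\ge F(k/m)$ whenever $k/m\in[p_0,1-p_0]$. Apply Lemma~\ref{lem:obst} to $\omega\sqrt\rho\,H$ as $\epsilon\to0$ and $m\to\infty$. This gives $\rho\ge\int F'^2=\rho_0$. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}

\paragraph{Part (a).} Let $a=T^{-1/2}$. Consider the environments $\mu^0=(0,0)$, $\mu^1=(a,0)$ and $\mu^2=(0,a)$, with laws $P_0,P_1,P_2$ and expectations $E_0,E_1,E_2$. The last two have the same policy value $a/2$. Put
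\[
\phi_0=\Phi(Z_T),\qquad \phi_1=\Phi(Z_T-B_T/2)\le\phi_0 .
\]
Under every allowed agent, each of $E_0\phi_0$, $E_1\phi_1$ and $E_2\phi_1$ is within $\delta$ of $1/2$.

Let $\mathsf c$ be the crossover schedule. Let $\mathsf s$ have the same first half and then treat both contexts with probability $\epsilon$. If a context is treated with probability $\epsilon$ over at most $T$ rounds, moving its mean from $0$ to $a$ costs at most $\epsilon/2$ in Kullback--Leibler divergence. It therefore costs at most $\sqrt\epsilon$ in total variation. Under $\mathsf s$, this applies to context 2 throughout the study. Comparing $\mu^0$ with $\mu^2$ gives
\begin{equation}\label{eq:fs}
E_0^{\mathsf s}(\phi_0-\phi_1)\le2\delta+\sqrt\epsilon .
\end{equation}

Let $\Delta_i(\phi)=M_{\mu^i}^{\mathsf c}-M_{\mu^i}^{\mathsf s}$, evaluated at round $T/2$ for the statistic $\phi$. Lemma~\ref{lem:switch} gives
\[
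E_0|\Delta_0(\phi_0)|\le2\delta,\qquad E_1|\Delta_1(\phi_1)|\le2\delta .
\]
Both schedules treat context 1 with probability $\epsilon$ in the second half. Hence $|\Delta_1(\phi_1)-\Delta_0(\phi_1)|\le2\sqrt\epsilon$.

Let $\Lambda=dP_0/dP_1$ on the first half. Since $a\le1/2$, we have $E_0\Lambda\le(1+2a^2/3)^{T/2}<2$. So $\mathcal E=\{\Lambda\le20\}$ has $P_0(\mathcal E)\ge0.9$, and $E_0[\Ind_{\mathcal E}|\Delta_1(\phi_1)|]\le40\delta$. Combining these bounds with \eqref{eq:fs} and $\phi_0\ge\phi_1$,
\[
E_0^{\mathsf c}[\Ind_{\mathcal E}(\phi_0-\phi_1)]\le44\delta+3\sqrt\epsilon .
\]
If $\delta\le0.01$, the event $|Z_T|\le2$ has probability at least $0.93$. On it, $\phi_0-\phi_1\ge\Phi'(3)\min(B_T/2,1)$. For $0<x<1$, Markov's inequality gives
\[
P_0^{\mathsf c}[B_T>2x]\le0.17+\frac{44(\delta+\sqrt\epsilon)}{\Phi'(3)\,x}.
\]
Take $x=140(\delta+\sqrt\epsilon)/\Phi'(3)$, which is below one if $c$ is small enough. The right side is then below $1/2$, which proves (a).

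\paragraph{Part (b).} First suppose that $\delta\ge\sqrt\epsilon$. Let $N_x$ count the treated rounds at context $x$, and let $N=\max\{1,\min(N_1,N_2)\}$. Let $\widetilde\Psi$ be the average of the two sample means, with an empty mean set to zero. The centered outcome sum at each context is a martingale with second moment at most $T$. Hence $E[N|\widetilde\Psi-\Psi|]\le2\sqrt T$ for every agent.

Report $\widehat s_T=\sqrt T/(\delta N)$ and $\widehat\Psi_T=\widetilde\Psi+\widehat s_T\xi$, with an independent $\xi\sim\mathcal N(0,1)$. The error of the normal approximation is at most $2\delta/\sqrt{2\pi}\le\delta$. Under the crossover schedule, $EN_x=T/4$. By Chebyshev's inequality, $N\ge T/8$ with probability at least $3/4$ once $T$ exceeds a universal constant. The hypothesis ensures this if $C$ is large.

Now suppose that $\delta<\sqrt\epsilon$. We use rejection sampling, as in \citet{replay}: keep each treated round with probability $\epsilon$ divided by its propensity. For every agent, the number of kept rounds is binomial with parameters $T$ and $\epsilon$. Given this number, the kept outcomes are i.i.d.\ signs with mean $\Psi\in[-1/2,1/2]$. Report their sample mean and its usual standard error.

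For $k$ i.i.d.\ observations, Student's statistic has normal approximation error at most a universal constant times their standardized third absolute moment over $\sqrt k$ \citep{bentkus}. Averaging over $k$ gives an error $O((\epsilon T)^{-1/2})$, which is at most $\delta$ if $C$ is large. Finally, $\widehat s_T=O((\epsilon T)^{-1/2})$ with probability at least $3/4$. \qed

\end{document}
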